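\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}

\newcommand{\bd}[1]{\boldsymbol{#1}}
\newcommand{\bX}{\bd{X}}
\newcommand{\bU}{\bd{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\ind}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of consistency for the association parameter of principal strata when principal ignorability fails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principal stratification with a continuous intermediate variable depends on the correlation between two potential intermediates that are never observed together. Wu and Antonelli showed that, in a Gaussian linear model whose other parameters are known, the posterior mode of this correlation is consistent whenever principal ignorability fails. We give a simpler proof. A change of variables turns the data into four centered normal samples whose variances are affine in the correlation. Consistency then follows from the inequality $\log x\le x-1$ and the law of large numbers, with no analysis of an expected log likelihood, no uniform convergence, and no general theorem on extremum estimators. The proof gives almost sure convergence, includes correlations of $\pm1$, and covers every bounded prior density whose support contains the truth. Lastly, we use the same variables to recover their posterior variance formula and their partial identification region.
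\end{abstract}

\section{Introduction}

Many causal questions involve a variable that is measured after treatment and before the outcome. Principal stratification \cite{FR} groups units by the pair of values that this intermediate would take under control and under treatment, and compares potential outcomes within each group. Since each unit reveals only one member of the pair, randomization alone does not identify these comparisons. For binary intermediates, the gap is often closed by monotonicity together with exclusion restrictions \cite{AIR} or principal ignorability \cite{JS}, and recent work bounds the effects when the last of these fails \cite{CHL}.

Continuous intermediates bring a further unknown, the correlation $\rho$ between the two potential values. One strategy is to fix it through a copula \cite{ZY}. Another is to learn it from a joint model for the intermediates and the outcome \cite{BG,SLM}. Wu and Antonelli \cite[Theorem 1]{WA} justified the second strategy in a Gaussian linear model: if the remaining parameters are known and principal ignorability fails, then the posterior mode of $\rho$ is consistent. Related results for continuous treatments are given in \cite{AWMBM}. The proof in \cite{WA}, which is the only one we know for this theorem, goes through the general theory of extremum estimators.

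A separate literature studies Gaussian likelihoods with constrained covariance matrices. Its most basic example is a correlation with known means and variances \cite{FoR}, where the likelihood can already have more than one local maximum \cite{AZ}. We borrow three familiar ideas from this literature. The first is that the sum and difference of a standardized normal pair are independent. The second, usually attributed to Watson \cite{Wat}, is to write the likelihood in terms of the nonnegative function $x-1-\log x$. The third is to bound the resulting discrepancy at the estimator by its value at the truth, as in the analysis of moment structures \cite{Sha,Kan}. The closest argument to ours is that of Zwiernik, Uhler and Richards \cite[Section 3.2]{ZUR}, who combine the last two ideas to locate the maximum likelihood estimator in linear covariance models.

In this article, we observe that each treatment arm of the model in \cite{WA} is an instance of that basic example, with $\rho$ multiplied by a known constant. The constant is nonzero exactly when principal ignorability fails in that arm. Our main contribution is the resulting proof of the consistency theorem, which is contained entirely in Section \ref{sec:change} and Appendix \ref{app:main}. For flat priors, we also bound the error of every local mode by the errors of explicit moment estimators. Lastly, we rederive the posterior variance and the partial identification region of \cite{WA}. None of our proofs relies on a result from the works cited above.

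\section{Notation and review of existing work}

\subsection{Notation and assumptions}

We keep the notation of \cite{WA}. The data $\Dc$ are $n$ independent copies of $(\bX,T,S,Y)$, where $\bX$ holds the covariates and $T\in\{0,1\}$ is the treatment. The observed intermediate and outcome are $S=S(T)$ and $Y=Y(T)$, and the principal stratum is $\bU=(S(0),S(1))$. The following two conditions are in force throughout, as they are in \cite{WA}.

\begin{assumption}[Treatment Ignorability]\label{as:ign}
$T\ind(\bU,Y(0),Y(1))\mid\bX$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
$0<P(T=1\mid\bX)<1$.
\end{assumption}

Positivity is used only to ensure that $p_t=P(T=t)>0$ for $t=0,1$.

\subsection{The Gaussian linear model}

Writing $\mu_t(\bX)=\phi_t+\bd{\alpha}^T\bX$, the model is
\begin{equation}\label{eq:model}
\begin{split}
Y\mid\bU,\bX,T=t&\sim N\big(\lambda_t+\beta_{t0}S(0)+\beta_{t1}S(1)+\bd{\gamma}^T\bX,\ \sigma_y^2\big),\\
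\bU\mid\bX&\sim N\left(\begin{pmatrix}\mu_0(\bX)\\ \mu_1(\bX)\end{pmatrix},
\begin{pmatrix}\sigma_{s0}^2&\rho\sigma_{s0}\sigma_{s1}\\ \rho\sigma_{s0}\sigma_{s1}&\sigma_{s1}^2\end{pmatrix}\right),
\end{split}
\end{equation}
where $\sigma_y,\sigma_{s0},\sigma_{s1}>0$ and the law of $(\bX,T)$ does not involve the parameters. Let $\bd{\theta}$ collect all parameters other than $\rho$, and let $\rho^*\in[-1,1]$ be the true correlation. Principal ignorability says that the unobserved intermediate does not enter the mean of the outcome, which here means $\beta_{01}=\beta_{10}=0$. We give $\rho$ a prior density $f$ on $[-1,1]$.

\begin{assumption}[Prior]\label{as:prior}
$M=\sup f$ is finite, and every neighborhood of $\rho^*$ contains a point at which $f$ is positive.
\end{assumption}

This includes flat priors on any interval containing $\rho^*$. It is weaker than the condition used in the proof in \cite{WA}, namely that $n^{-1}\log f\to0$ uniformly.

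\subsection{Review of existing consistency arguments}

After computing the observed data likelihood, the proof in \cite[Appendix A]{WA} has four steps:
\begin{enumerate}
\item Compute the expected log likelihood in each arm, and differentiate it to show that $\rho^*$ is its unique maximizer.
\item Show that the average log likelihood converges uniformly in $\rho$. This is attributed there to Chebyshev's inequality, which treats one $\rho$ at a time, so a routine further argument is needed.
\item Apply a consistency theorem for extremum estimators \cite[Proposition 7.1]{Hay} within each arm.
\item Combine the two arms and the prior through another uniform approximation.
\end{enumerate}
Wald's general method \cite{Wal} could replace the differentiation by Jensen's inequality. It would still require identifiability, an integrable envelope, and a finite covering of the parameter space. In the proof below, everything after the computation of the likelihood is replaced by one comparison of two posterior values.

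\section{On the consistency of the posterior mode of $\rho$}

\subsection{A change of variables}\label{sec:change}

Suppose that $\bd{\theta}$ is known, and define the constants
\[
b_t=\beta_{t,1-t}\,\sigma_{s,1-t},\qquad \tau_t=(\sigma_y^2+b_t^2)^{1/2},\qquad c_t=b_t/\tau_t\in(-1,1).
\]
Principal ignorability fails exactly when $c_0\neq0$ or $c_1\neq0$. Let $Z(k)=\{S(k)-\mu_k(\bX)\}/\sigma_{sk}$ for $k=0,1$, and let $\epsilon$ be the error in the outcome model. By \eqref{eq:model} and Assumption \ref{as:ign}, given $(\bX,T)$ the pair $(Z(0),Z(1))$ is standard bivariate normal with correlation $\rho$, and $\epsilon\sim N(0,\sigma_y^2)$ is independent of it. For a unit with $T=t$, we observe $Z=Z(t)$ and
\begin{equation}\label{eq:W}
W=\frac{Y-\lambda_t-\bd{\gamma}^T\bX-\beta_{tt}S-\beta_{t,1-t}\,\mu_{1-t}(\bX)}{\tau_t}
=\frac{b_tZ(1-t)+\epsilon}{\tau_t}.
\end{equation}
Given $\bX$ and $T=t$, the pair $(Z,W)$ is therefore standard bivariate normal with correlation $c_t\rho$. Its sum and difference are uncorrelated, so
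\[
A_\pm=(Z\pm W)/\sqrt2\quad\text{are independent, with}\quad A_\pm\sim N(0,1\pm c_t\rho).
\]

Let $n_t$ be the number of units in arm $t$, and let $m_{t\pm}$ be the average of $A_\pm^2$ over these units. Almost surely, these are all positive for large $n$. Given $(\bX,T)$, the map $(S,Y)\mapsto(A_+,A_-)$ is affine, invertible and free of $\rho$. Hence, up to a term free of $\rho$, minus twice the log likelihood is
\[
\sum_{t,\pm}n_t\Big\{\log(1\pm c_t\rho)+\frac{m_{t\pm}}{1\pm c_t\rho}\Big\}.
\]
Subtracting $1+\log m_{t\pm}$ inside each pair of braces, we find that the posterior density is
\begin{equation}\label{eq:post}
p(\rho\mid\Dc)\propto f(\rho)\,e^{-D_n(\rho)/2},\qquad
D_n(\rho)=\sum_{t,\pm}n_t\,h\Big(\frac{m_{t\pm}}{1\pm c_t\rho}\Big),
\end{equation}
where $h(x)=x-1-\log x$. Note that $h(1)=0$ and, since $\log x=2\log\sqrt x\le2(\sqrt x-1)$,
\begin{equation}\label{eq:h}
h(x)\ge(\sqrt x-1)^2\qquad\text{for all }x>0.
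\end{equation}

\subsection{Consistency for the association parameter}

The following is Theorem 1 of \cite{WA}, with almost sure convergence in place of convergence in probability.

\begin{theorem}\label{thm:main}
In Model \eqref{eq:model}, let $\bd{\theta}$ be known, let $(\beta_{01},\beta_{10})\neq(0,0)$, and let Assumptions \ref{as:ign}--\ref{as:prior} hold. Then, with probability one, every sequence $\hat\rho_n$ of maximizers of $p(\rho\mid\Dc)$ converges to $\rho^*$.
\end{theorem}

The reason can be read from \eqref{eq:post}. The four terms of $D_n$ are nonnegative, and their sum is $o(n)$ at the truth. It must then be $o(n)$ at the mode as well, and any one term with $c_t\neq0$ forces the mode toward $\rho^*$. Appendix \ref{app:main} gives the details.

A maximizer exists whenever $f$ is upper semicontinuous. In any case, the same proof applies to points at which the posterior density is at least a fixed positive fraction of its supremum. The conditions on the coefficients and the prior cannot be dropped. If $\beta_{01}=\beta_{10}=0$, then $D_n$ is constant and the posterior equals the prior. If $f$ is unbounded, then so is the posterior density, because $D_n$ is bounded on $[-1,1]$. If $f$ vanishes near $\rho^*$, then no mode can approach $\rho^*$.

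For a flat prior, which is the choice in the simulations of \cite{WA}, there is also a finite sample statement. In each arm with $c_t\ne0$, equating the mean squares to their expectations gives two estimators,
\[
\tilde\rho_{t\pm}=\pm(m_{t\pm}-1)/c_t .
\]

\begin{proposition}\label{prop:flat}
In the setting of Theorem \ref{thm:main}, let the prior be uniform on an interval containing $\rho^*$, and let $n_0,n_1\ge1$. Every local maximizer $\hat\rho$ of the posterior density on that interval satisfies
\[
|\hat\rho-\rho^*|\le\max_{t:\,c_t\neq0}\ \max_{\pm}\ |\tilde\rho_{t\pm}-\rho^*|.
\]
\end{proposition}

Each $\tilde\rho_{t\pm}$ is a sample average with mean $\rho^*$ and finite variance. Thus, even if the posterior has several local modes, all of them converge to $\rho^*$ at rate $n^{-1/2}$ in probability.

\section{Further consequences of the change of variables}

The results of this section are not needed for Theorem \ref{thm:main}.

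\subsection{The posterior variance}

Theorem 2 of \cite{WA} gives a formula for the posterior variance through a Laplace approximation. Inequality \eqref{eq:h} supplies a Gaussian bound on the whole posterior, so the formula follows by dominated convergence. We make explicit the usual conditions behind such an approximation.

\begin{theorem}\label{thm:var}
In the setting of Theorem \ref{thm:main}, let $|\rho^*|<1$ and let $f$ be continuous and positive at $\rho^*$. Then $nI_n\Var(\rho\mid\Dc)\to1$ in probability, where
\[
I_n=\sum_{t=0,1}\frac{n_t}{n}\,b_t^2\left\{\frac{2\rho^{*2}b_t^2}{\omega_t^2}+\frac1{\omega_t}\right\},
\qquad \omega_t=\sigma_y^2+(1-\rho^{*2})b_t^2 .
\]
\end{theorem}

The proof shows that $nI_n=\sum_{t,\pm}n_tc_t^2/\{2(1\pm c_t\rho^*)^2\}$, which is the total Fisher information in the four normal samples. When violations of principal ignorability are slight, this is close to $n_0c_0^2+n_1c_1^2$.

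\subsection{Partial identification when the outcome model is unknown}

Now let $\rho$ be known and $\bd{\theta}$ unknown. As in Proposition 1 of \cite{WA}, we omit covariates and admit the boundary value $\sigma_y=0$.

\begin{proposition}\label{prop:pi}
Let $\rho\in(-1,1)$ be known, and write $\omega_t=\Var\{Y(t)\mid S(t)\}$. The values of $(\beta_{01},\beta_{10})$ compatible with the observed data distribution are exactly those satisfying
\begin{equation}\label{eq:region}
\omega_0-(1-\rho^2)\sigma_{s1}^2\beta_{01}^2=\omega_1-(1-\rho^2)\sigma_{s0}^2\beta_{10}^2\ge0 .
\end{equation}
\end{proposition}

The common value in \eqref{eq:region} ranges over $[0,\min(\omega_0,\omega_1)]$. Projecting onto each coordinate gives the regions stated in \cite{WA}:
\[
\omega_t-\min(\omega_0,\omega_1)\le(1-\rho^2)\,\sigma_{s,1-t}^2\,\beta_{t,1-t}^2\le\omega_t,\qquad t=0,1.
\]
Our proof of this proposition is a condensed form of their calculation.

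\section{Discussion}

Once the known parts of Model \eqref{eq:model} are removed, the outcome is a noisy measurement of the missing intermediate, and $c_t$ is the correlation between the two. This explains both why $\rho$ can be learned and why principal ignorability prevents it. The proof of Theorem \ref{thm:main} uses the sampling distribution only through the limits of $n_t/n$ and $m_{t\pm}$. The mode of \eqref{eq:post} therefore remains consistent for non-Gaussian data, provided that the second moments of $(Z,W)$ in each arm are those given by the model.

The argument does depend on the Gaussian form of the likelihood and, like the original theorem, on knowledge of $\bd{\theta}$. It does not cover the binary intermediates of \cite[Appendix C]{WA}, where the likelihood is a mixture. It would be interesting to know whether a similarly direct proof exists there, or for the continuous treatments of \cite{AWMBM}.

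\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
By the strong law of large numbers, with probability one $n_t/n\to p_t>0$ and $m_{t\pm}\to1\pm c_t\rho^*>0$. Fix such a sample path, and suppose first that $f(\rho^*)>0$. Since $h$ is continuous and $h(1)=0$, we have $D_n(\rho^*)=o(n)$. The inequality $p(\hat\rho_n\mid\Dc)\ge p(\rho^*\mid\Dc)$ and \eqref{eq:post} give
\begin{equation}\label{eq:compare}
D_n(\hat\rho_n)\le D_n(\rho^*)+2\log\{M/f(\rho^*)\}=o(n).
\end{equation}
Choose $t$ with $c_t\neq0$. Every term of $D_n$ is nonnegative, so by \eqref{eq:h},
\[
\left(\sqrt{\frac{m_{t+}}{1+c_t\hat\rho_n}}-1\right)^2\le\frac{D_n(\hat\rho_n)}{n_t}\longrightarrow0 .
\]
Thus $1+c_t\hat\rho_n$ has the same limit as $m_{t+}$, namely $1+c_t\rho^*$, and so $\hat\rho_n\to\rho^*$.

If $f(\rho^*)=0$, Assumption \ref{as:prior} provides points $r_n\to\rho^*$ with $f(r_n)>0$. By repeating each point long enough, we may assume that $\log f(r_n)=o(n)$. We again have $D_n(r_n)=o(n)$, so \eqref{eq:compare} holds with $r_n$ in place of $\rho^*$, and the rest is unchanged.
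\end{proof}

\subsection{Proof of Proposition \ref{prop:flat}}

\begin{proof}
The function $h$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$. Hence a term of $D_n$ with $c_t\ne0$ is strictly decreasing in $\rho$ to the left of $\tilde\rho_{t\pm}$ and strictly increasing to its right. Terms with $c_t=0$ are constant. If $\delta$ is the maximum in the statement, then $D_n$ is strictly decreasing for $\rho\le\rho^*-\delta$ and strictly increasing for $\rho\ge\rho^*+\delta$. At any point of the interval farther than $\delta$ from $\rho^*$, a small step toward $\rho^*$ therefore increases the posterior density.
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}

\begin{proof}
Index the four samples by $j=(t,\pm)$. Put $n_j=n_t$, $p_j=p_t$, $a_j=\pm c_t$, $v_j=1+a_j\rho$ and $v_j^*=1+a_j\rho^*$. Since $v_j,v_j^*\in(0,2)$, inequality \eqref{eq:h} gives
\[
\begin{split}
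a_j^2(\rho-\rho^*)^2\le8\Big(\sqrt{v_j}-\sqrt{v_j^*}\Big)^2
&\le16\Big\{\big(\sqrt{m_j}-\sqrt{v_j}\big)^2+\Big(\sqrt{m_j}-\sqrt{v_j^*}\Big)^2\Big\}\\
&\le32\{h(m_j/v_j)+h(m_j/v_j^*)\}.
\end{split}
\]
Multiplying by $n_j$ and summing, we obtain, for all $\rho\in[-1,1]$,
\begin{equation}\label{eq:tail}
D_n(\rho)\ge\tfrac1{16}(n_0c_0^2+n_1c_1^2)(\rho-\rho^*)^2-D_n(\rho^*).
\end{equation}

Let $\eta_{nj}=\sqrt n\,(m_j-v_j^*)$. First consider a deterministic sequence of data sets, with $n\to\infty$, along which $n_t/n\to p_t$ and each $\eta_{nj}$ has a finite limit $\eta_j$. The posterior density of $u=\sqrt n\,(\rho-\rho^*)$ is proportional to
\[
g_n(u)=f(\rho^*+u/\sqrt n)\exp\{-D_n(\rho^*+u/\sqrt n)/2\},
\]
which we set to zero when $|\rho^*+u/\sqrt n|>1$. We have $m_j/v_j-1=(\eta_{nj}-a_ju)/(\sqrt n\,v_j)$, and $h(x)=(x-1)^2/2+O(|x-1|^3)$ as $x\to1$. Therefore, for each fixed $u$,
\[
g_n(u)\longrightarrow f(\rho^*)\exp\Big\{-\sum_j\frac{p_j(\eta_j-a_ju)^2}{4v_j^{*2}}\Big\}.
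\]
The limit is a positive multiple of a normal density with variance $1/I$, where
\[
I=\sum_j\frac{p_ja_j^2}{2v_j^{*2}}
=\sum_t p_t\,\frac{c_t^2(1+c_t^2\rho^{*2})}{(1-c_t^2\rho^{*2})^2}
=\sum_t p_t\,\frac{b_t^2(\omega_t+2\rho^{*2}b_t^2)}{\omega_t^2}>0 .
\]
The last equality uses $1-c_t^2\rho^{*2}=\omega_t/\tau_t^2$. The case $u=0$ shows that $D_n(\rho^*)$ is bounded. By \eqref{eq:tail} and $f\le M$, there are then constants $K,\kappa>0$ with $g_n(u)\le Ke^{-\kappa u^2}$ for all $u$ and all large $n$. Dominated convergence for $\int u^kg_n(u)\,du$, $k=0,1,2$, gives $n\Var(\rho\mid\Dc)\to1/I$.

For random data, the posterior is determined by $n$ and the vector $\xi_n$ whose entries are the four $\eta_{nj}$ and $\sqrt n\,(n_1/n-p_1)$. Every bounded sequence of values of $\xi_n$ has a convergent subsequence. The preceding paragraph therefore shows that $n\Var(\rho\mid\Dc)\to1/I$ uniformly over $\|\xi_n\|\le C$, for each $C$. By the central limit theorem $\xi_n$ is bounded in probability, so this convergence holds in probability. Since $I_n\to I$ almost surely, the result follows.
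\end{proof}

\subsection{Proof of Proposition \ref{prop:pi}}

\begin{proof}
The law of $S$ in arm $t$ is equivalent to the pair $(\phi_t,\sigma_{st})$. By the identity between the numerators in \eqref{eq:W}, the outcome in that arm is an affine function of $S$ plus $b_tZ(1-t)+\epsilon$. Given $S$, we have $Z(1-t)\sim N(\rho Z,1-\rho^2)$. Thus $Y$ given $S$ is normal, with mean affine in $S$ and variance $\sigma_y^2+(1-\rho^2)b_t^2$. Whatever the value of $b_t$, the free parameters $\beta_{tt}$ and $\lambda_t$ can be chosen to match the observed slope and intercept. The only remaining requirement is that a single $\sigma_y^2\ge0$ satisfy $\sigma_y^2+(1-\rho^2)b_t^2=\omega_t$ in both arms, and this is \eqref{eq:region}.
\end{proof}

\end{document}
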